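\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\cost}{cost}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }

\title{Metric Hedonic Games on the Line:\\ A Short Proof of Equilibrium Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric hedonic game on the line, $n$ agents with real values split into at most $k\le n$ coalitions, and each agent wants partners whose values are close to its own. De la Haye, Lenzner, Soheil and Wunderlich proved that, if the cost function is monotone and being alone costs nothing, then a sorted jump equilibrium exists and can be found within $kn$ improving moves. We give a simpler proof of this theorem in its full generality. Their induction over the run of the algorithm is replaced by one chain of inequalities, which says that the newest member of a coalition does not regret having joined it. A second short argument shows that the average, maximum and cutoff costs are monotone, and also that sorted coalition structures without singletons are swap stable under these three costs.
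\end{abstract}

\section{Introduction}

Consider a language school with $k$ teachers. Every student has a placement score and would like classmates with similar scores. The school wants to cut the list of scores into $k$ classes so that nobody asks for a transfer. Whether a student asks depends on how score differences are weighed. De la Haye et al.~\cite{HLSW} model such situations as hedonic games and study three choices:
\begin{itemize}
\item \textsc{Average}: an agent pays its mean distance to its partners,
\item \textsc{Max}: an agent pays the distance to its farthest partner,
\item \textsc{Cutoff}$_\lambda$: an agent pays the fraction of its partners at distance more than $\lambda$.
\end{itemize}
Their main existence theorem~\cite[Theorem~3.6]{HLSW} covers a class of \emph{monotone} cost functions that contains all three. It uses an algorithm of Milchtaich and Winter~\cite{MW}, in which agents only ever move to the left. The difficulty is to show that, when these moves run out, nobody wants to move to the right. Our point is that the agent in question has already turned down a better offer.

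\begin{example}
Take \textsc{Average} costs and $k=3$, and name the agents by their values. One run of the algorithm is
\begin{align*}
\{0\},\{1\},\{4,6,12,14\}
&\;\to\;\{0\},\{1,4\},\{6,12,14\}\\
&\;\to\;\{0\},\{1,4,6\},\{12,14\}
\;\to\;\{0,1\},\{4,6\},\{12,14\}.
\end{align*}
Agent $6$ is the newest member of the middle coalition. When it moved, it exchanged a cost of $7$ for a cost of $3.5$. Since then it has only lost its farthest partner, and nothing on its right has come closer. So it has no reason to go back. \hfill$\vartriangleleft$
\end{example}

\subsection{Model}

We work in the model of~\cite{HLSW}.

\head{Agents and Coalition Structures}
The agents $1,\dots,n$ have real values $v_1\le\dots\le v_n$. For a given $k\le n$, a \emph{coalition structure} partitions them into coalitions $C_1,\dots,C_k$, some of which may be empty. It is \emph{sorted} if, after renumbering, no value in $C_i$ exceeds a value in $C_j$ whenever $i<j$. As in the algorithm of~\cite{HLSW}, equal values may lie in different coalitions. The first and the last agent of a nonempty coalition $C$ are denoted by $L(C)$ and $R(C)$. An \emph{interval} is a nonempty set of consecutive agents.

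\head{Cost Functions}
Agent $x$ assigns to each coalition $C$ a cost $\cost(x,C)\ge0$, which depends on $C$ only through $C\setminus\{x\}$. Being alone costs $0$ in the \emph{happy in isolation} (HIS) setting and $\infty$ in the \emph{unhappy in isolation} (UIS) setting. If $C\setminus\{x\}$ is nonempty, then the \textsc{Average}, \textsc{Max} and \textsc{Cutoff}$_\lambda$ costs are $\cost(x,C)=f(v_x,C\setminus\{x\})$, where $f(t,S)$ is, respectively,
\[
\frac1{|S|}\sum_{s\in S}|t-v_s|,\qquad
\max_{s\in S}|t-v_s|,\qquad
\frac{|\{s\in S:|t-v_s|>\lambda\}|}{|S|}\quad(\lambda>0).
\]
Each of these is defined for every real $t$ and is non-decreasing in each distance $|t-v_s|$.

\head{Stability Concepts}
Agent $x$ \emph{prefers} $D$ to $C$ if $\cost(x,D)<\cost(x,C)$. In a \emph{jump equilibrium}, no agent prefers another coalition of the structure to its own. In a swap game, the coalition sizes are prescribed and, following~\cite{HLSW}, there are no singletons. Agents $x\in C_i$ and $y\in C_j$ with $i\ne j$ have an \emph{improving swap} if $x$ prefers $C_j\setminus\{y\}$ to $C_i$ and $y$ prefers $C_i\setminus\{x\}$ to $C_j$. A structure without improving swaps is \emph{swap stable}.

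\subsection{Related Work}

For \textsc{Average} costs in the HIS setting, the existence theorem and the algorithm are due to Milchtaich and Winter~\cite[Theorem~2.4]{MW}. So is the fact that it suffices to check the end agents of each coalition~\cite[Lemma~2.5]{MW}.\footnote{Our account of~\cite{MW} follows~\cite{HLSW}. We have not compared our argument with the original proof of this special case.} Both results reappear in clustering. Kleindessner et al.~\cite[Lemma~1 and Theorem~2]{KAM} find a stable clustering by repeatedly increasing boundary indices. Ahmadi et al.~\cite{Ahmadi} obtain an $O(kn)$ algorithm, which they analyze by stabilizing one cluster after another.

The closest work is that of de la Haye et al.~\cite{HLSW}, whose proof is the only one we know for all monotone costs. They show by induction that no intermediate structure lets the last agent of a coalition improve by moving right. After each move, three agents have to be checked again, each by its own argument. We keep their definition of monotonicity, the algorithm, and the passage to end agents. We also share with their induction step the fact that losing a far partner cannot hurt and gaining one cannot help.

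Two classical ideas are in the background. Moving in one direction from an extreme state is the usual way to find equilibria of games with strategic complementarities~\cite{Topkis}. Lemma~\ref{lem:cut} is a single-crossing statement in the spirit of Milgrom and Shannon~\cite{MS}. For \textsc{Average}, it is a close variant of the end-agent lemmas of~\cite{MW,KAM}.

\subsection{Our Contribution}

We reprove \cite[Theorem~3.6]{HLSW} as Theorem~\ref{thm:main}. The proof looks at preferences only in the final structure and at one earlier move, so it needs no stability invariant. It works for any order of the moves and uses only two of the three conditions that define monotonicity.

We also simplify the application to the three concrete costs. In~\cite{HLSW}, monotonicity (Lemma~3.7) and swap stability (Theorem~2.3) are each proved separately for each cost, with one step quoted from~\cite{MW}. Here the substantial part of all six arguments is done once, in Lemma~\ref{lem:cut}, by evaluating two coalitions from a point that separates them. No earlier result is used in any proof.

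Section~\ref{sec:swap} contains this lemma and treats swaps. Section~\ref{sec:jump} treats jumps. The proof of Theorem~\ref{thm:main} does not depend on Section~\ref{sec:swap}.

\section{Swap Stability}\label{sec:swap}

In this section, $f$ is any of the three functions above. We first show that a preference for the far side of a cut is shared by an observer standing on the cut.

\begin{lemma}\label{lem:cut}
Let $X,Y$ be nonempty coalitions and let $z\in\mathbb R$ satisfy $v_{R(X)}\le z\le v_{L(Y)}$. If $f(t,Y)<f(t,X)$ for some $t\le z$, then $f(z,Y)<f(z,X)$.
\end{lemma}

\begin{proof}
Going from $t$ to $z$ shortens every distance to $Y$ by exactly $z-t$, and every distance to $X$ by at most $z-t$. For \textsc{Average} and \textsc{Max}, the same then holds for $f(\cdot,Y)$ and $f(\cdot,X)$, which gives the claim.

For \textsc{Cutoff}$_\lambda$, we have $f(t,Y)<1$ and hence $z-t\le\lambda$. A member of $X$ at distance more than $\lambda$ from $t$ therefore lies to the left of $t$, and so is at least as far from $z$. Thus $f(z,Y)\le f(t,Y)<f(t,X)\le f(z,X)$.
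\end{proof}

Reflecting the line gives the mirror image of the lemma. The two versions together rule out swaps.

\begin{theorem}[{\cite[Theorem~2.3]{HLSW}}]\label{thm:swap}
Under \textsc{Average}, \textsc{Max} and \textsc{Cutoff}$_\lambda$ costs, a sorted coalition structure without singletons has no improving swap.
\end{theorem}

\begin{proof}
Suppose that $x\in C_i$ and $y\in C_j$ have one, where $i<j$. Put $X=C_i\setminus\{x\}$, $Y=C_j\setminus\{y\}$ and $z=v_{R(C_i)}$. Lemma~\ref{lem:cut} with $t=v_x$ gives $f(z,Y)<f(z,X)$. Its mirror image with $t=v_y$ gives $f(z,X)<f(z,Y)$, a contradiction.
\end{proof}

\section{Jump Stability}\label{sec:jump}

We first prove the existence theorem for an arbitrary monotone cost function, and then check that it applies to the three concrete ones.

\subsection{Equilibrium Existence}

\begin{definition}[{\cite[Definition~3.4]{HLSW}}]\label{def:mono}
A cost function is \emph{monotone} if the following statements and their mirror images hold for all disjoint nonempty coalitions $C,D$.\footnote{A mirror image reverses the inequalities between values and exchanges $L$ and $R$. Disjointness is implicit in~\cite{HLSW}, and asking for the conditions only in this case can only enlarge the class.}
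\begin{enumerate}
\item[(i)] If $x,y\notin C$ and $v_x\le v_y\le v_{L(C)}$, then $\cost(y,C)\le\cost(x,C)$.
\item[(ii)] If $x\notin C\cup D$, $v_x\le v_{L(C)}$ and $v_{R(C)}\le v_{L(D)}$, then
\[\cost(x,C)\le\cost(x,C\cup D)\le\cost(x,D).\]
\item[(iii)] If $v_{R(C)}\le v_{L(D)}$ and some member of $C$ prefers $D$ to $C$, then so does $R(C)$.
\end{enumerate}
\end{definition}

For intervals $I$ and $J$, write $I\preceq J$ if $L(I)\le L(J)$ and $R(I)\le R(J)$. By condition~(ii), an interval does not get cheaper for an outsider when its ends move away.

\begin{lemma}\label{lem:shift}
Assume (ii) and its mirror image, and let $I\preceq J$. Then $\cost(x,I)\le\cost(x,J)$ for $x<L(I)$, and $\cost(x,J)\le\cost(x,I)$ for $x>R(J)$.
\end{lemma}

\begin{proof}
The interval $H=\{L(I),\dots,R(J)\}$ begins with $I$ and ends with $J$. For $x<L(I)$, the first inequality of (ii) gives $\cost(x,I)\le\cost(x,H)$, and the second gives $\cost(x,H)\le\cost(x,J)$. (If $H=I$ or $H=J$, that step is trivial.) The other claim is the mirror image.
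\end{proof}

In a \emph{left-improving move}, an agent $L(C_i)$ with $i\ge2$ who prefers $C_{i-1}$ to $C_i$ joins $C_{i-1}$. We can now prove the main theorem.

\begin{theorem}[{cf.\ \cite[Theorem~3.6]{HLSW}}]\label{thm:main}
Consider a HIS instance whose cost function is monotone, or merely satisfies (ii), (iii) and their mirror images. Start from
\[\{1\},\dots,\{k-1\},\{k,\dots,n\}\]
and make left-improving moves, in any order, as long as there is one. The process stops at a sorted jump equilibrium after at most $(k-1)(n-k)\le kn$ moves.
\end{theorem}

\begin{proof}
An agent who is alone pays $0$ and does not move, so there are always $k$ nonempty intervals. Their ends never decrease. Each move raises one $R(C_i)$ with $i<k$ by one, and this number starts at $i$ and cannot exceed $n-k+i$. This bounds the number of moves.

Let $C_1,\dots,C_k$ be the final structure, and suppose that a member of $C_i$ prefers $C_j$. Then $|C_i|\ge2$. By (iii), we may take this member to be $x=L(C_i)$ if $j<i$, and $x=R(C_i)$ if $j>i$.

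If $j<i$, then $C_j\preceq C_{i-1}$, and Lemma~\ref{lem:shift} gives $\cost(x,C_{i-1})\le\cost(x,C_j)<\cost(x,C_i)$. So the process has not stopped, a contradiction.

If $j>i$, then the $i$-th coalition started as $\{i\}$, while $x>L(C_i)\ge i$. Hence $x$ entered it by a move. Let $A$ and $B$ be the $i$-th and $(i+1)$-st coalitions just after that move, so that $R(A)=x$ and $x$ prefers $A$ to $B$. Since ends never decrease, $A\setminus\{x\}\preceq C_i\setminus\{x\}$ to the left of $x$, and $B\preceq C_{i+1}\preceq C_j$ to the right of $x$. Lemma~\ref{lem:shift} yields
\[
\cost(x,C_i)\;\le\;\cost(x,A)\;<\;\cost(x,B)\;\le\;\cost(x,C_j).
\]
So $x$ does not prefer $C_j$, again a contradiction.
\end{proof}

\subsection{Properties of the Cost Functions}

For the three concrete costs, only condition~(iii) takes any work, and Lemma~\ref{lem:cut} has done it.

\begin{lemma}[{\cite[Lemma~3.7]{HLSW}}]\label{lem:mono}
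Each of \textsc{Average}, \textsc{Max} and \textsc{Cutoff}$_\lambda$ satisfies Definition~\ref{def:mono}.
\end{lemma}

\begin{proof}
These costs are invariant under reflection, so we may ignore the mirror images. In (i), each member of $C$ is at least as close to $y$ as to $x$. In (ii), no distance from $x$ to $C$ exceeds a distance from $x$ to $D$, so $\cost(x,C)\le\cost(x,D)$. The cost of $C\cup D$ is a weighted mean or the maximum of these two numbers.

For (iii), let $r=R(C)$ and suppose that $c\in C\setminus\{r\}$ prefers $D$ to $C$. Then
\[
\cost(r,D)\;<\;f(v_r,C\setminus\{c\})\;\le\;f(v_r,C\setminus\{r\})\;=\;\cost(r,C).
\]
The first step is Lemma~\ref{lem:cut} with $X=C\setminus\{c\}$, $Y=D$, $t=v_c$ and $z=v_r$. The second replaces the distance $0$ by $|v_r-v_c|$.
\end{proof}

This recovers the existence of sorted equilibria in all nine settings of~\cite{HLSW}.

\begin{corollary}
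Under \textsc{Average}, \textsc{Max} and \textsc{Cutoff}$_\lambda$ costs, every swap game, every HIS jump game and every UIS jump game has a sorted equilibrium.
\end{corollary}

\begin{proof}
For swaps, cut the agents into intervals of the prescribed sizes and apply Theorem~\ref{thm:swap}. For HIS jumps, combine Theorem~\ref{thm:main} with Lemma~\ref{lem:mono}. For UIS jumps, put everybody in one coalition, as in~\cite[Observation~3.1]{HLSW}. An agent who left it would pay $\infty$.
\end{proof}

Finally, the number of moves in Theorem~\ref{thm:main} is the exact worst case for this algorithm.

\begin{example}
Let $v_x=2^x$, with \textsc{Average} or \textsc{Max} costs. Agent $x$ has distance less than $2^x$ to each agent on its left, and at least $2^x$ to each agent on its right. The process therefore continues until $C_2,\dots,C_k$ are singletons. Then $R(C_i)=n-k+i$ for all $i<k$, which takes exactly $(k-1)(n-k)$ moves. \hfill$\vartriangleleft$
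\end{example}

\section*{Conclusion}

For monotone costs in the HIS setting, the algorithm of Milchtaich and Winter succeeds because the last agent to enter a coalition still stands by its choice, and by condition~(iii) it speaks for all its partners. Condition~(i), the only one that compares the costs of different agents, plays no role. Our arguments concern stability only. They do not address the results of~\cite{HLSW} on the price of anarchy and the price of stability, or the conjecture made there that optima of \textsc{Average} jump games are sorted.

\end{document}
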